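# The Computational Cost of Label Compression for Large Multilabel Classification Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether a task with $L$ labels that one-vs-all learns efficiently can still be learned efficiently after the labels are encoded on $B<L$ bits. Assuming one-way functions, we show that in general it cannot. For every fixed $L$, there are tasks that one-vs-all learns in polynomial time, on which $B$ efficient, independently trained classifiers have accuracy at most $(B+1)/L+o(1)$. This holds for every binary code chosen independently of the task and every efficient decoder. A similar bound holds for polynomially many labels when each bit has its own training sample.

We then consider labels that are linearly separable in dimension $d$ with inverse polynomial margin. For every fixed code, statistical query learning through the code costs $d^{\Omega(L/B)}$ in the worst case, provided $L\le d$ and $L/B$ lies between a constant and $d^{1/4}$. For mutually exclusive labels and $B\ge 8\sqrt L$, Robust Bloom Filters match this bound up to the constant in the exponent.

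## 1 Introduction

In multilabel classification (MLC), an input is mapped to a subset of $L$ labels. Binary Relevance (BR), or one-vs-all, trains one classifier per label. When $L$ is large, a common alternative is to encode label sets in dimension $B\ll L$ and learn the coordinates of the code. Output codes [3], compressed sensing [2], principal label space transformations [4] and group testing [5] all follow this plan. So do the Robust Bloom Filters (R-BF) of Cissé et al. [1], which use mutually exclusive labels to bound the number of wrong labels by twice the number of wrong bits.

Such a guarantee is useful only if the bits can be learned. Hsu et al. [2] note that a reduction may create problems harder than the original one, and Cissé et al. observe that no method in their experiments comes near a logarithmic code size. We ask how far the labels can be compressed if the task is to remain efficiently learnable.

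For general tasks, almost no compression is possible if one-way functions exist. Theorem 1 applies to the framework of [1]: a binary code, efficient classifiers trained independently on one sample, and an efficient decoder. On our tasks, no code chosen independently of the task does noticeably better than running BR on $B$ labels and guessing among the others. A code with no one-vs-all bit performs at chance level. This theorem needs $L$ to be at most logarithmic in the input length. Theorem 2 allows polynomially many labels and joint training of all the bits, provided each bit is observed on a separate sample.

These tasks are artificial, so we then turn to linearly separable labels. Here compression is possible, and mutual exclusion explains why. A disjunction of mutually exclusive halfspaces is also their parity, and hence the sign of their product. With a polynomial kernel, R-BF can therefore be trained at a cost exponential in the compression ratio (Theorem 3). Theorem 4 shows, without any unproved assumption, that every fixed code has such a cost for statistical query learners, including those that learn their own features. For $L\le d$ and a polynomial budget, their worst-case accuracy is at most the mass of the $O(B)$ most frequent labels, plus $o(1)$.

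Section 2 describes the framework. Section 3 gives the constructions and proofs, and compares them to related works.

## 2 Label Codes for Multilabel Classification

**Framework** A task is a distribution over pairs $(x,y)$ with $y\subseteq[L]=\{1,\dots,L\}$. A code maps $y$ to $\mathbf e(y)=(e_1(y),\dots,e_B(y))$, and is binary unless stated otherwise. The accuracy of a classifier $c$ is $\mathrm{acc}(c)=\mathbb P(c(x)=y)$.

In all our lower bounds, $y$ is a singleton, which we identify with its label. The labels are then mutually exclusive and the label sets are as sparse as nonempty sets can be. Since $\mathbb E|c(x)\Delta y|\ge1-\mathrm{acc}(c)$, a small accuracy means that the Hamming loss is barely better than that of the empty prediction.

We view each $e_j$ as a vector of $\mathbb R^L$, write $\delta_\ell$ for the coordinate vectors, and put
$$V_{\mathbf e}=\mathrm{span}(\mathbf 1,e_1,\dots,e_B).$$
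A bit splits the labels into two *sides*. It is *one-vs-all* if one side is a single label.

**Access to the labels** A learner that sees whole codewords can recover the labels and run BR. We consider three ways of learning through the code.

1. *Independent classifiers* [1]. All base learners receive the same training inputs, and learner $j$ sees only bit $j$ of the targets. On a test input each returns a score. The decoder sees the scores and the test input.
2. *Separate samples.* One learner receives, for each $j$, an independent sample of pairs $(x,e_j(y))$, and may combine these samples freely.
3. *Code queries.* One learner adaptively chooses $T$ functions of the form
$$\psi(x,y)=\phi_0(x)+\sum_{j=1}^B\phi_j(x)e_j(y)\in[-1,1] \tag{1}$$
and receives their expectations up to an adversarial error $\tau$. Here the code may be real-valued.

The third model is the statistical query model [7] restricted to the code. It contains every statistical query about a single bit. It also contains bounded gradients of a sum of per-bit losses, or of the squared loss against a real code, for any architecture. We measure cost by $T/\tau^2$. Methods that fit an embedding or a decoder to uncompressed pairs $(x,y)$ lie outside all three models.

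**Cryptographic assumption** In Section 3.1, $n$ is a security parameter. *Efficient* means computed by circuits of size polynomial in $n$, and $\mathrm{negl}(n)$ denotes $n^{-\omega(1)}$. We assume one-way functions secure against such circuits. By [8, 9], there is then a pseudorandom function $F:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$. This means that $F$ is computable in polynomial time and that, for uniform $k$, efficient distinguishers with oracle access have negligible advantage between $F(k,\cdot)$ and a random function.

## 3 From Easy Labels to Hard Bits

### 3.1 General Tasks

Each label will be masked with its own key. The positive examples of a label reveal its key, but mixing them with examples of other labels hides it.

**Key chains** A *carrier* consists of an index set $I$ of polynomial size and of three random objects: vectors $p_i\in[0,1]^L$ and constant-length hints $h_i$ for $i\in I$, and keys $k_1,\dots,k_L\in\{0,1\}^n$. It must be efficiently samplable. Each $k_\ell$ must be computable in polynomial time from the hints and from approximations of $(p_i(\ell))_{i\in I}$ within $1/(16n^2)$.

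A task is specified by $n+1$ independent copies of a carrier, with superscripts $0,\dots,n$. To generate an example, draw a label $y\in[L]$, a level $t\in[n]$, an index $i\in I$ and a string $z\in\{0,1\}^n$ uniformly. Then set
$$u\sim\mathrm{Bernoulli}\big(p_i^{t-1}(y)/n\big),\qquad f_\ell=F(k_\ell^t,z)\oplus\mathbf 1_{\{y=\ell\}},$$
$$x=(t,i,h_i^{t-1},u,z,f_1,\dots,f_L).$$
The label is a deterministic function of $x$. Examples of level $t$ carry the keys of level $t-1$, so no key is used to protect itself.

BR learns every such task in polynomial time. The learner for $\ell$ averages $u$ over its positive examples with each value of $(t,i)$. By Hoeffding's inequality, polynomially many examples give all the required approximations, for all labels, with probability at least $1-2^{-n}$. The learner recovers $k_\ell^0,\dots,k_\ell^{n-1}$ and unmasks $f_\ell$ whenever $t<n$. The accuracy of BR is then at least $1-1/n$.

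In the lower bounds, accuracy is averaged over the task and the sample. A random code independent of both can be fixed by conditioning, as can the learners' coins.

Fix a nonempty set $H$ of *hidden* labels. For $0\le t\le n$, let $G_t$ be the experiment of training and then testing on one example, with two changes:

- the test example has $u=0$;
- in every example of level greater than $t$, the bits $f_\ell$ with $\ell\in H$ are replaced by fresh uniform bits.

**Lemma 1** *Consider efficient learners and an efficient decoder. Suppose that, uniformly in $t\in[n]$, the success probability of $G_t$ changes negligibly when the masking keys $(k_\ell^t)_{\ell\in H}$ are replaced by independent uniform keys. Then the true success probability is within $1/n+\mathrm{negl}(n)$ of that of $G_0$. In particular,*
$$\mathbb E\,\mathrm{acc}(c)\le\frac{L-|H|+1}{L}+\frac1n+\mathrm{negl}(n).$$

*Proof* The test example has $u=1$ with probability at most $1/n$, so the true experiment is within $1/n$ of $G_n$.

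In $G_t$, make the stated replacement. The new keys occur only in calls to $F$. The rest of the experiment can be simulated efficiently, with negligible error from rounding real numbers. We may therefore replace the functions $F(k^t_\ell,\cdot)$, $\ell\in H$, one at a time by random functions. The strings $z$ are distinct except with negligible probability, and then the masks are fresh uniform bits. This is $G_{t-1}$. There are at most $nL$ replacements of $F$ in all, so their total effect is negligible.

In $G_0$, given that the test label is in $H$, it is uniform on $H$ and independent of the test input and the training data. The bound follows. □

**Independent classifiers** Our first carrier splits the key of $\ell$ into $L-1$ parts. The part indexed by $\ell'$ is visible only to a bit that separates $\ell$ from $\ell'$.

Let $M=3n4^L$. The indices are $i=(\ell,\ell',a,b)$ with $\ell'\ne\ell$, $a\in[n]$ and $b\in[M]$. Draw independent uniform bits $s_i$. Put $p_i=\delta_\ell$ if $s_i=1$, and $p_i=\delta_{\ell'}$ otherwise. There are no hints. The $a$-th bit of $k_\ell$ is the generalized inner product
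$$k_\ell[a]=\bigoplus_{b=1}^M\ \prod_{\ell'\ne\ell}s_{(\ell,\ell',a,b)}. \tag{2}$$
Since $p_i(\ell)=s_i$, this is a carrier when $L\le\log_2n$.

We use the discrepancy bound of Babai, Nisan and Szegedy [10]. For $k$ strings, a *cylinder intersection* is an intersection of events, each of which does not depend on at least one of the strings. If $g$ is the generalized inner product of $k$ uniform strings of length $M$, every cylinder intersection $C$ satisfies
$$\big|\mathbb E[(-1)^g\mathbf 1_C]\big|\le e^{-M/4^k}. \tag{3}$$

**Theorem 1** *Assume one-way functions, and let $2\le L\le\log_2n$. BR learns the tasks above in polynomial time to accuracy $1-1/n$. Consider any binary code chosen independently of the task and the sample, efficient independent classifiers whose scores occupy at most $n$ bits in total, and an efficient decoder. Then*
$$\mathbb E\,\mathrm{acc}(c)\le\frac{B+1}{L}+\frac1n+\mathrm{negl}(n).$$
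*If no bit is one-vs-all, then $\mathbb E\,\mathrm{acc}(c)\le1/L+1/n+\mathrm{negl}(n)$.*

*Proof* Start with $H=[L]$. While $|H|\ge2$ and some side of some bit contains exactly one label of $H$, remove that label from $H$. A bit that has been used is constant on $H$, so it is never used again. Thus $L-|H|\le B$, and $H=[L]$ if no bit is one-vs-all.

If the process ends with $|H|=1$, then $B\ge L-1$ and the bound is trivial. Otherwise, every $\ell\in H$ has, for every bit $j$, a *twin* $\ell'\in H\setminus\{\ell\}$ with $e_j(\ell')=e_j(\ell)$.

We check the hypothesis of Lemma 1 for one $\ell\in H$ at a time. Let $s$ be the $L-1$ strings $s_{(\ell,\ell',\cdot,\cdot)}$ of carrier $t$, and let $k(s)$ be the key (2). Apart from this key, $s$ affects only training examples of level $t+1$ with an index $i=(\ell,\ell',a,b)$. Generate such an example by drawing $(y,u)$ as if $s_i=0$, and then exchanging the labels $\ell$ and $\ell'$ if $s_i=1$.

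Fix all randomness except $s$, and suppose a fixed key $\kappa$ is used for masking in place of $k(s)$. In $G_t$, exchanging two hidden labels leaves an input of level $t+1$ unchanged. Exchanging twins for bit $j$ also leaves that bit unchanged. So the score of classifier $j$ does not depend on the string of the twin of $\ell$.

The set of $s$ that produces a given vector of scores is therefore a cylinder intersection. The test example does not depend on $s$. Hence the success event $S_\kappa$ is a disjoint union of at most $2^n$ cylinder intersections.

Replacing the true key by an independent one changes the success probability by
$$\Big|\sum_\kappa\mathbb E_s\big[(\mathbf 1_{\{k(s)=\kappa\}}-2^{-n})\mathbf 1_{S_\kappa}\big]\Big|.$$
The function $\mathbf 1_{\{k(s)=\kappa\}}-2^{-n}$ is $2^{-n}$ times a signed sum of the nontrivial characters of $k(s)$. Each character is $(-1)^g$ for a generalized inner product $g$ of length at least $M$. We fix the coordinates that $g$ does not use and apply (3). The change is at most $2^n\cdot2^n\cdot e^{-3n}$, which is negligible. □

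The first bound is tight up to the error terms: run BR on $B$ labels, and predict one further label when no classifier fires. The second applies to every Bloom filter whose bits each represent between $2$ and $L-2$ labels.

**Many labels** Our second carrier has size polynomial in $L$. Its indices are $i=(\ell,a,b)\in[L]\times[n]\times[n]$. Draw $p_i$ uniformly from $[0,1]^L$ and a uniform bit $\beta_i$, all independently. Set
$$h_i=\big\lfloor 8\,\mathrm{frac}\big(n^2p_i(\ell)+\beta_i/2\big)\big\rfloor,\qquad k_\ell[a]=\bigoplus_{b=1}^n\beta_{(\ell,a,b)}.$$
If $|\hat p-p_i(\ell)|\le1/(16n^2)$, then $h_i/8-n^2\hat p$ is within $3/16$ of $\beta_i/2$ modulo 1. This determines $\beta_i$, so we have a carrier.

**Theorem 2** *Assume one-way functions, and let $2\le L\le n$. BR learns the tasks of the second carrier in polynomial time to accuracy $1-1/n$. For any binary code chosen independently of the task and the samples, every efficient learner with separate samples satisfies*
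$$\mathbb E\,\mathrm{acc}(c)\le\Big(1+\frac{\ln L}{2\ln n}\Big)\frac{B+1}{L}+\frac1L+\frac1n+\mathrm{negl}(n).$$
*Moreover, if a bit has at least two labels on each side, no efficient learner trained on that bit alone predicts it with advantage more than $1/n+\mathrm{negl}(n)$ over the best constant.*

*Proof* Start with $V=V_{\mathbf e}$ and $H=[L]$. While some $\ell\in H$ has $\mathrm{dist}(\delta_\ell,V)<1/n$, remove it from $H$ and add $\delta_\ell$ to $V$.

Suppose $r$ of these steps increase the dimension. Take a basis of $V_{\mathbf e}$ made of $0/1$ vectors, followed by these $r$ vectors. Their Gram determinant is a positive integer. By Gram–Schmidt it is at most $L^{B+1}n^{-2r}$. Since $V$ contains $\delta_\ell$ for every removed label,
$$L-|H|\le\dim V\le(B+1)\Big(1+\frac{\ln L}{2\ln n}\Big).$$
If $H$ is empty, the bound is trivial. Otherwise we check the hypothesis of Lemma 1.

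For the $j$-th sample, partition the labels into cells: the singletons outside $H$, and the intersections of $H$ with the two sides of bit $j$. The indicator of each cell lies in $V$. In $G_t$, a pair $(x,e_j(y))$ of level $t+1$ can be generated by drawing only the cell of $y$, and then drawing $u$ using the mean of $p_i^t$ over that cell. So $G_t$ depends on carrier $t$ only through its keys and the statistics $(\mathrm{proj}_Vp_i,h_i)$.

Take $i=(\ell,a,b)$ with $\ell\in H$, and let $\sigma=\mathrm{dist}(\delta_\ell,V)\ge1/n$. The vector
$$v=\frac{\mathrm{proj}_{V^\perp}\delta_\ell}{2n^2\sigma^2}$$
satisfies $v(\ell)=1/(2n^2)$ and $\|v\|_1\le\sqrt L/(2n^2\sigma)\le1/2$. The statistic computed from $p_i$ with $\beta_i=1$ equals the one computed from $p_i+v$ with $\beta_i=0$. The laws of $p_i$ and $p_i+v$ are within $\|v\|_1$ in total variation. Hence the laws $Q_0,Q_1$ of the statistic given $\beta_i=0,1$ are within $1/2$.

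Now consider the $n$ statistics belonging to $k_\ell[a]$. Their laws given the two values of this key bit differ by $2^{1-n}(Q_0-Q_1)^{\otimes n}$, so they are within $2^{-n}$. Different key bits use independent randomness. Replacing all hidden keys of carrier $t$ therefore costs at most $Ln2^{-n}$, and Lemma 1 applies.

For the last claim, take the code consisting of that one bit. A label on a side of size $m\ge2$ has $\mathrm{dist}(\delta_\ell,V_{\mathbf e})^2=1-1/m\ge1/2$. Thus $H=[L]$, and in $G_0$ the test bit is independent of everything the learner sees. □

### 3.2 Linearly Separable Tasks

A task in $\mathbb R^d$, $d\ge2$, is *$\gamma$-separable* if $\|x\|\le1$ and there are vectors $\theta_\ell$ of norm at most 1 such that, almost surely, $\langle\theta_\ell,x\rangle\ge\gamma$ for $\ell\in y$ and $\langle\theta_\ell,x\rangle\le-\gamma$ for $\ell\notin y$. This subsection uses no cryptographic assumption.

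**Learning a Robust Bloom Filter** Suppose, as in [1], that the labels form $P$ known clusters of size at most $R$, and that each label set lies within one cluster. Let $1\le m\le\sqrt P$ be an integer. Take $\lceil P/m^2\rceil$ disjoint copies of the complete bipartite graph $K_{m,m}$, and give each cluster its own edge.

The filter has $R$ batches of bits, with one bit per vertex in each batch. The $r$-th label of a cluster sets the two endpoints of the cluster's edge in batch $r$. This is the R-BF with two hash functions, for a particular assignment of bits. Its size is $B\le4RP/m$.

**Theorem 3** *On every $\gamma$-separable task with these clusters, this filter can be trained to accuracy $1-\varepsilon$. Each bit is learned independently by statistical queries. The time, the number of queries and $1/\tau$ are at most $(d/\gamma)^{O(m)}(B/\varepsilon)^{O(1)}$.*

*Proof* A bit represents a set $S$ of at most $m$ labels from different clusters, so at most one of them is in $y$. If $S$ is empty the bit is constant. Otherwise, put $b=2e_j(y)-1$. Then
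$$-b\prod_{\ell\in S}\big(-\langle\theta_\ell,x\rangle\big)\ge\gamma^m.$$
So for $\Phi(x)=x^{\otimes|S|}$, there is $\theta^*$ of norm at most 1 with $b\langle\theta^*,\Phi(x)\rangle\ge\gamma^m$.

We use the perceptron with averaged updates [12]. Put $\varepsilon'=\varepsilon/B$, $\kappa=\gamma^m\varepsilon'/4$ and $\tau=\kappa^2/(24d^{m/2})$. Start from $\theta=0$. Query the probability of the event $E=\{b\langle\theta,\Phi\rangle\le0\}$, and stop if the answer is at most $3\varepsilon'/4$. Otherwise query each coordinate of $\mathbb E[b\Phi\mathbf 1_E]$ and add the answer to $\theta$.

At each update $\mathbb P(E)\ge\varepsilon'/2$, so $\langle\theta^*,\theta\rangle$ increases by at least $\kappa$. During the first $6/\kappa^2$ updates, $\|\theta\|\le12/\kappa^2$, so $\|\theta\|^2$ increases by at most $2\|\theta\|\kappa^2/24+4\le5$ per update. After $t$ such updates, $t\kappa\le\sqrt{5t}$. The procedure therefore stops within $5/\kappa^2$ updates, with error at most $\varepsilon'$.

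With probability at least $1-\varepsilon$, all bits are right. In that case the true cluster has $2|y|$ active bits and every other cluster has at most $|y|$. The decoder of [1] selects a cluster with the most active bits and reads off its labels, so it returns $y$. □

The same perceptron, applied to single labels, shows that BR is polynomial in $d$, $L$, $1/\gamma$ and $1/\varepsilon$.

**Balancing the labels** For the lower bound, we place the labels on a hidden circle so that their low frequencies cancel in every coordinate of the code. Each label gets only one position, since it must remain a halfspace. The next lemma achieves this while discarding mass from only a few labels.

We use Bárány's form of the colorful Carathéodory theorem [13]: if $r$ finite subsets of $\mathbb R^r$ each contain $0$ in their convex hull, and $v_0\in\mathbb R^r$ is arbitrary, one can choose a point $v_i$ from each set so that $0\in\mathrm{conv}(v_0,\dots,v_r)$.

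**Lemma 2** *Let $C_1,\dots,C_L\subset\mathbb R^N$ be finite, each with $0$ in its convex hull. There are $v_\ell\in C_\ell$ and $\lambda_\ell\in[0,1]$ with $\sum_\ell\lambda_\ell v_\ell=0$, and $\lambda_\ell=1$ for all but at most $N$ indices.*

*Proof* Among all choices with $\sum\lambda_\ell v_\ell=0$, maximize $\sum\lambda_\ell^2$. Let $A=\{\ell:0<\lambda_\ell<1\}$ and $Z=\{\ell:\lambda_\ell=0\}$. The vectors $(v_\ell)_{\ell\in A}$ are linearly independent. Otherwise we could move $\lambda$ both ways along a dependence, and one direction would increase the objective.

Suppose $|A|+|Z|>N$. The quotient of $\mathbb R^{N+1}$ by the span of $\{(v_\ell,\lambda_\ell):\ell\in A\}$ has dimension $r=N+1-|A|$, and $1\le r\le|Z|$. Choose $Z'\subseteq Z$ of size $r$. Apply Bárány's theorem in the quotient to the sets $C_\ell\times\{0\}$, $\ell\in Z'$, and the point $(0,-1)$. We obtain new points $v_\ell\in C_\ell$ for $\ell\in Z'$, convex weights $\omega_0,(\omega_\ell)_{\ell\in Z'}$, and reals $(c_\ell)_{\ell\in A}$ with
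$$\sum_{Z'}\omega_\ell v_\ell+\sum_Ac_\ell v_\ell=0,\qquad\sum_Ac_\ell\lambda_\ell=\omega_0.$$
Some $\omega_\ell$ with $\ell\in Z'$ is positive, since otherwise independence gives $c=0$ and then $\omega_0=0$. Add $\epsilon\omega_\ell$ to $\lambda_\ell$ on $Z'$, and $\epsilon c_\ell$ on $A$. For small $\epsilon>0$ this is feasible, and the objective increases by at least $2\epsilon\omega_0+\epsilon^2\sum_{Z'}\omega_\ell^2>0$. This is a contradiction. □

**Hiding the circle** From now on, $n\ge2$ and $q\ge1$ are integers and $\mathbb S$ is the unit sphere of $\mathbb C^n$. For $w,z\in\mathbb S$, write
$$\zeta=\langle z,w\rangle,\qquad s=|\zeta|^2,\qquad\alpha=\arg\zeta^2.$$
For uniform $z$, the angle $\alpha$ is uniform and independent of $s$, and $s$ has density $\nu(s)=(n-1)(1-s)^{n-2}$. To obtain a margin, we remove the small values of $s$ while keeping its moments.

**Lemma 3** *Let $\eta=1/(32n(q+1)^2)$. There is $\rho:[0,1]\to[0,2]$, vanishing on $[0,\eta)$, with $\mathbb E[\rho(s)s^a]=\mathbb E[s^a]$ for $a=0,\dots,q$.*

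*Proof* Let $h=1/(2n)$ and $J=[\eta,\eta+h]$. On $[0,\eta+h]$ we have $(n-1)/e\le\nu\le n-1$. Let $Y_0,\dots,Y_q$ be the orthonormal Legendre polynomials of $J$, so that $|Y_k|\le\sqrt{(2k+1)/h}$ on $J$. For $|t|\ge1$, the standard Legendre polynomial of degree $k$ is bounded by $(|t|+\sqrt{t^2-1})^k$. So on $[0,\eta]$ the bound on $|Y_k|$ grows by a factor at most $e^{2k\sqrt{\eta/h}}\le\sqrt e$.

Put $U=\sum_k\big(\int_0^\eta Y_k\nu\big)Y_k$. Then $\int_JUY=\int_0^\eta\nu Y$ for every polynomial $Y$ of degree at most $q$. On $J$,
$$|U|\le(n-1)\sqrt e\,\eta(q+1)^2/h=(n-1)\sqrt e/16\le\nu.$$
Take $\rho=\mathbf 1_{\{s\ge\eta\}}+(U/\nu)\mathbf 1_J$. □

Fix label frequencies $\pi$ and a real code $\mathbf e$, which may depend on $\pi$. Let $\vartheta=2\pi/(L(q+1))$, where in angles $\pi$ has its usual meaning. Label $\ell$ has the $q+1$ candidate angles $(\ell+mL)\vartheta$, $0\le m\le q$. All candidates of all labels are distinct.

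To a candidate $\alpha$ of $\ell$, attach the vector $\pi_\ell\,(1,\mathbf e(\ell))\otimes(e^{ik\alpha})_{k=1}^q$. Its real dimension is $N=2q(B+1)$. The candidates of a label are equally spaced, so their vectors sum to zero. Lemma 2 gives angles $\alpha_\ell$ and masses $\mu_\ell=\lambda_\ell\pi_\ell$, equal to $\pi_\ell$ for all but $N$ labels, such that
$$\sum_\ell\mu_\ell\,v(\ell)\,e^{ik\alpha_\ell}=0\qquad\text{for all }v\in V_{\mathbf e}\text{ and }1\le|k|\le q. \tag{4}$$

Measuring angular distance on the circle, define
$$g_\ell(\zeta)=2L(q+1)\,\rho(s)\,\mathbf 1_{\{|\alpha-\alpha_\ell|\le\vartheta/4\}}.$$
Then $\mathbb Eg_\ell=1$ and $\mathbb Eg_\ell^2\le4L(q+1)$.

Identify $z$ with a unit vector of $\mathbb R^{2n}$. An input consists of a symmetric $2n\times2n$ matrix and a vector of $\mathbb R^3$, so $d=n(2n+1)+3$. The task $\mathcal D_w$ produces label $\ell$ in two ways:

- with probability $\mu_\ell$, it draws $z$ with density $g_\ell(\langle z,w\rangle)$ and outputs $x=(zz^\top,0)$;
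- with probability $\pi_\ell-\mu_\ell$, it outputs $x=\big(0,(\cos\alpha_\ell,\sin\alpha_\ell,1)/\sqrt2\big)$.

We need standard facts on complex spherical harmonics [14, 15]. The space $L^2(\mathbb S)$ is an orthogonal sum of pairwise inequivalent irreducible representations $H_{a,b}$, $a,b\ge0$, of the unitary group. Those with $a+b\le k$ span the polynomials in $z,\bar z$ of degree at most $k$. Their dimensions are
$$\dim H_{a,b}=\frac{a+b+n-1}{n-1}\binom{a+n-2}{a}\binom{b+n-2}{b}\ge\binom{a+b+n-1}{a+b}. \tag{5}$$
The inequality holds because each monomial of degree $a+b$ in $n-1$ variables is a product of monomials of degrees $a$ and $b$.

**Theorem 4** *Fix any label frequencies $\pi$ on $L\ge2$ labels and any code $\mathbf e:[L]\to\mathbb R^B$. Let $\Pi(k)$ be the total mass of the $k$ most frequent labels, with $\Pi(k)=1$ for $k\ge L$. Every $\mathcal D_w$ has label frequencies $\pi$ and is $\gamma$-separable with $\gamma=1/(60n(q+1)^4L^2)$. For every randomized learner making $T$ code queries of tolerance $\tau$, there are $w$ and valid answers for which*
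$$\mathbb E\,\mathrm{acc}(c)\le\Pi\big(2q(B+1)+1\big)+\frac{4L(q+1)\,T}{\tau^2D},\qquad D=\binom{n+2q+1}{2q+2}.$$

*Proof* We first check the margin. On the matrix part, label $\ell$ uses the quadratic form $\mathrm{Re}(e^{-i\alpha_\ell}\zeta^2)-\cos(\vartheta/2)|\zeta|^2$. On $\mathbb R^3$ it uses $(\cos\alpha_\ell,\sin\alpha_\ell,-\cos(\vartheta/2))$. The resulting vector has norm at most $\sqrt6$.

Its score on an example at angle $\alpha$ is $\cos(\alpha-\alpha_\ell)-\cos(\vartheta/2)$, multiplied by $s\ge\eta$ or by $1/\sqrt2$. The angular distance is at most $\vartheta/4$ for examples of $\ell$, and at least $3\vartheta/4$ for the others. The difference of cosines thus has the right sign and absolute value at least
$$2\sin(3\vartheta/8)\sin(\vartheta/8)\ge\frac{3}{2L^2(q+1)^2}.$$
Multiplying by $\eta/\sqrt6$ gives at least $\gamma$.

Next we show that, for $v\in V_{\mathbf e}$ and every polynomial $Y$ of degree at most $2q+1$,
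$$\sum_\ell\mu_\ell\,v(\ell)\,\mathbb E_z\big[Y(z)(g_\ell(\zeta)-1)\big]=0. \tag{6}$$
Write $z=\zeta w+\sqrt{1-s}\,\xi$ with $\xi$ a uniform unit vector orthogonal to $w$. Averaging over $\xi$ turns $Y$ into a polynomial in $\zeta,\bar\zeta$ of no larger degree. It therefore suffices to treat $\zeta^a\bar\zeta^b$ with $a+b\le2q+1$.

- If $a-b$ is odd, each expectation vanishes by the symmetry $\zeta\mapsto-\zeta$.
- If $a=b$, each vanishes by Lemma 3.
- If $a-b=2k\ne0$, the expectation is $e^{ik\alpha_\ell}$ times a constant independent of $\ell$, and (4) applies.

Let $\mathcal D_0$ be the task obtained by replacing every $g_\ell$ by 1. For a query $\psi$, put $\psi_\ell(z)=\psi((zz^\top,0),\ell)$. Its expectations under $\mathcal D_w$ and $\mathcal D_0$ differ by
$$\Gamma(w)=\sum_\ell\mu_\ell\,\mathbb E_z\big[\psi_\ell(z)(g_\ell(\langle z,w\rangle)-1)\big].$$
By (1), the vector $(\psi_\ell(z))_\ell$ lies in $V_{\mathbf e}$ for every $z$. Expanding it in a basis of $V_{\mathbf e}$ and using (6), we see that its components of degree at most $2q+1$ contribute nothing. Hence
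$$\Gamma=\sum_\ell\mu_\ell\,\mathcal A_\ell\psi_\ell^{>},\qquad(\mathcal A_\ell\phi)(w)=\mathbb E_z[\phi(z)g_\ell(\langle z,w\rangle)],$$
where $\psi_\ell^{>}$ is the projection of $\psi_\ell$ on the spaces with $a+b\ge2q+2$.

The operator $\mathcal A_\ell$ commutes with the unitary group, so by Schur's lemma it is a scalar on each $H_{a,b}$. Its squared Hilbert–Schmidt norm is $\mathbb Eg_\ell^2\le4L(q+1)$. By (5), the spaces with $a+b\ge2q+2$ have dimension at least $D$, so their scalars have squared modulus at most $4L(q+1)/D$. Since $\|\psi_\ell^{>}\|_2\le1$ and $\sum\mu_\ell\le1$, for uniform $w$ we get
$$\mathbb P_w\big(|\Gamma(w)|>\tau\big)\le\frac{4L(q+1)}{\tau^2D}. \tag{7}$$

Answer each query with its expectation under $\mathcal D_0$ whenever this is valid, and truthfully otherwise. Fix the learner's coins, and let $c_0$ be its output when all answers come from $\mathcal D_0$. By (7), it outputs $c_0$ except with probability at most $4L(q+1)T/(\tau^2D)$ over $w$.

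The average of $\mathcal D_w$ over $w$ is $\mathcal D_0$, in which $z$ is independent of the label. The average accuracy of $c_0$ is therefore at most
$$\sum_\ell(\pi_\ell-\mu_\ell)+\max_\ell\mu_\ell\le\Pi(N+1).$$
Averaging over the coins and choosing $w$ completes the proof. □

**The cost of compression** Take uniform frequencies and $q=\lfloor L/(8(B+1))\rfloor\ge1$. The first term in Theorem 4 is at most $5/16$, so accuracy $1/2$ requires $T/\tau^2\ge D/(22L(q+1))$. If $L/B\le d^{1/4}$, then $2q+2\le\sqrt n$ and $D\ge n^{q+1}$. If also $L\le d$ and $L/B$ exceeds an absolute constant, the cost is $d^{\Omega(L/B)}$ and the margin is $d^{-O(1)}$.

Conversely, when $B\ge8\sqrt L$, Theorem 3 applies to these tasks with $R=1$, $P=L$ and $m=\lceil4L/B\rceil$. It uses at most $B$ bits and costs $d^{O(L/B)}$. In this range the optimal cost is $d^{\Theta(L/B)}$, and R-BF attains it.

Finally, let $\pi$ be arbitrary, $L\le d$ and $T/\tau^2\le d^C$. Taking $q=\lceil C\rceil+1$ bounds the accuracy by $\Pi(O_C(B))+o(1)$. BR reaches this level by learning only the $O_C(B)$ most frequent labels, which correspond roughly to the *hubs* of [1].

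The tasks of Theorem 4 depend on the code, unlike those of Theorems 1 and 2. We leave open whether a random code drawn after a linearly separable task has been fixed can do better.

### 3.3 Comparison to Related Works

Most analyses of label codes bound the final error in terms of the error or noise of the base predictors [1, 2, 5, 6, 18]. Hsu et al. [2] also show that a good linear predictor of $\mathbb E[y\mid x]$ yields a good linear predictor of its random projection. This does not conflict with Theorem 4, since separable labels need not have a nearly linear conditional mean. Rifkin and Klautau [17] defend one-vs-all on empirical grounds.

The closest negative result is that of Daniely, Sabato and Shalev-Shwartz [16]. For randomly assigned codewords and a base class of VC dimension $d$, they prove a large approximation error once $L$ exceeds a constant times $dB\log(dB)$. A richer base class removes that obstruction. Our bounds place no restriction on the hypothesis class beyond the computational budget, and Theorem 1 is nontrivial for every $B\le L-2$.

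Tiegel [19] proves a statistical query lower bound of $d^{\Omega(k)}$ for intersections of $k$ halfspaces, and notes that his instances are polynomial thresholds of degree $O(k)$. This gives one hard dichotomy, chosen by the adversary. Theorem 4 must handle all coordinates of a prescribed code at once, with prescribed label frequencies, and this is the role of Lemma 2. The quadratic lifting is as in [19], and hiding a direction by matching moments comes from [20]. Diakonikolas et al. [21] use related tools for multiclass learning, where hardness is caused by label noise. Queries with restricted dependence on the label are studied in [22]. Applying the colorful Carathéodory theorem to tensor products goes back to Sarkaria [23].

Section 3.1 also borrows several ideas. Pseudorandom concepts whose examples reveal their key appear in [24]. Multiparty communication bounds are used to protect shared secrets in [25]. The hints are a form of the helper data of [26], and the parity amplification is the XOR lemma of [11].

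## References

[1] M. Cissé, N. Usunier, T. Artières and P. Gallinari. Robust Bloom filters for large multilabel classification tasks. *NIPS*, 2013.

[2] D. Hsu, S. Kakade, J. Langford and T. Zhang. Multi-label prediction via compressed sensing. *NIPS*, 2009.

[3] T. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

[4] F. Tai and H.-T. Lin. Multilabel classification with principal label space transformation. *Neural Computation*, 2012.

[5] S. Ubaru and A. Mazumdar. Multilabel classification with group testing and codes. *ICML*, 2017.

[6] J. Zhang and C. Scott. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.

[7] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[8] O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM*, 1986.

[9] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

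[10] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.

[11] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

[12] T. Bylander. Learning linear threshold functions in the presence of classification noise. *COLT*, 1994.

[13] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.*, 1982.

[14] W. Rudin. *Function Theory in the Unit Ball of $\mathbb C^n$*, Chapter 12. Springer, 1980.

[15] G. Folland. Spherical harmonic expansion of the Poisson–Szegő kernel for the ball. *Proc. AMS*, 1975.

[16] A. Daniely, S. Sabato and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NIPS*, 2012.

[17] R. Rifkin and A. Klautau. In defense of one-vs-all classification. *JMLR*, 2004.

[18] G. Kumoi, H. Yagi, M. Kobayashi and S. Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

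[19] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

[20] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[21] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[22] N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

[23] K. Sarkaria. Tverberg's theorem via number fields. *Israel J. Math.*, 1992.

[24] S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

[25] A. Kumar, R. Meka and A. Sahai. Leakage-resilient secret sharing against colluding parties. *FOCS*, 2019.

[26] J.-P. Linnartz and P. Tuyls. New shielding functions to enhance privacy and prevent misuse of biometric templates. *AVBPA*, 2003.
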